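# Bicliques and the cost of accumulating sparse Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which structural sparsity patterns make Hessians cheap in Automatic Differentiation. Let $\beta$ be the order of the largest completely filled square submatrix of the pattern, and let $\delta$ be its degeneracy. We give a deterministic algorithm, with no coloring phase, that computes the pattern and the Hessian of a tape of length $\ell$ in time $O(\ell\min\{\beta^2,\delta\})$. Compression methods need $\Omega(\delta)$ Hessian-vector products, and $\delta$ can be of order $\sqrt n$ for $n$ variables even when $\beta=1$.

We then consider all division-free programs that take the elemental derivatives as independent inputs. A family of patterns admits such programs of length linear in $\ell$ and the number of nonzeros if and only if $\beta$ is bounded on the family. For every fixed pattern, as $\ell\to\infty$, the optimal worst-case cost per tape operation is at most $\beta^{1+o(1)}$. Under the nonuniform Strong Exponential Time Hypothesis it is $\Omega(\beta)$. Without subtraction it can be $\Omega(\beta^2)$.

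## 1 Introduction

Newton and interior-point methods for nonlinear optimization ask for a Hessian at every iteration, and in large problems this matrix is usually sparse. Automatic Differentiation (AD) delivers a gradient for a constant multiple of the length $\ell$ of the program that evaluates the function [3, 13]. For Hessians, the natural question is how this multiple depends on the sparsity pattern.

The classical answer is compression, which recovers the Hessian from a few Hessian-vector products. It goes back to Powell and Toint [24], was cast as star and acyclic coloring in [7, 6], and remains the basis of current software [22]. When the matrix is accessible only through such products, the relevant parameter is the degeneracy $\delta$ of the pattern. Musco and Ramesh [23] give nearly tight bounds in that setting.

Gower and Mello [10] worked on the computational graph instead. Their algorithm `edge_pushing` outperformed coloring in most of their tests, and its running time did not follow the number of colors. Their complexity bound, however, refers to an intermediate graph built during the run. The bounds for live-variable methods [25] and subgraph methods [4] also depend on the interior of the program. Another route uses partial separability, when a decomposition is supplied or can be detected [9]. Griewank and Toint [12] showed that sparsity implies such a decomposition, but their theorem does not bound its cost. On the negative side, Martens, Sutskever and Swersky [20] proved a lower bound for the Hessian diagonal in circuits of bounded depth.

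We show that, once the computational graph is available, the governing parameter is the *biclique number* $\beta$, the order of the largest filled square submatrix. Patterns are structural throughout, so zeros caused by numerical cancellation are not counted as zeros. There are three main results.

1. The pattern and the Hessian can be computed together in time $O(\ell\min\{\beta^2,\delta\})$ (Theorem 4.2). Up to a constant, this never exceeds the cost of compression with full sweeps. It is linear for every family of patterns that excludes a fixed complete bipartite graph.
2. For division-free programs with independent elemental derivatives as inputs, bounded $\beta$ is also necessary for linear cost (Theorem 6.3). No complexity hypothesis is needed.
3. In the same model, for each fixed pattern and $\ell\to\infty$, the optimal cost per tape operation is $\beta^{1+o(1)}$ (Theorems 5.2 and 6.5). The upper bound is unconditional. The lower bound assumes the nonuniform Strong Exponential Time Hypothesis (SETH).

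The upper bounds in terms of $\beta$ rest on one structural fact. However the program is written, its Hessian is a sum of $O(\ell)$ outer products of vectors with at most $\beta$ nonzeros, and this sum can be found quickly.

Section 2 fixes the model. Sections 3 and 4 develop two algorithms, and Section 5 accelerates the first by using cancellation. The lower bounds are proved in Section 6, and Section 7 discusses what remains open.

## 2 Preliminaries: tapes, patterns and cost

We follow the numbering of [10]. A *tape* $T$ has independent nodes $1-n,\dots,0$ and intermediate nodes $1,\dots,\ell$, with $v_k=\phi_k(v_r)_{r\prec k}$ and $f=v_\ell$. Each elemental function $\phi_k$ has one or two arguments and is twice continuously differentiable. Nodes with no path to $\ell$ are discarded, so at most $2\ell$ variables occur.

At node $k$, some pairs $\{r,s\}$ of predecessors, possibly with $r=s$, are *marked* as nonlinear. The second derivative belonging to an unmarked pair vanishes identically. Thus a sum has no marked pair, and a product $v_rv_s$ has only $\{r,s\}$. Put
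$$c_{kr}=\frac{\partial\phi_k}{\partial v_r},\qquad h_{k,rs}=\frac{\partial^2\phi_k}{\partial v_r\partial v_s}.$$
The gradients $g_k=\nabla v_k$ and the adjoints $\bar v_k$ satisfy
$$g_i=e_i\ \ (i\le0),\qquad g_k=\sum_{r\prec k}c_{kr}g_r,\qquad \bar v_\ell=1,\qquad \bar v_r=\sum_{k\succ r}\bar v_kc_{kr}.$$
In this notation the path formula of [10] reads
$$f''=\sum_{k=1}^{\ell}\ \sum_{(r,s)}\bar v_k\,h_{k,rs}\;g_rg_s^T, \tag{1}$$
where $(r,s)$ ranges over the ordered pairs for which $\{r,s\}$ is marked at $k$.

Regard the $c$'s and $h$'s as independent indeterminates. All these quantities are then polynomials with nonnegative coefficients, and *support* always refers to the entries that are nonzero polynomials. The support $D_k$ of $g_k$ is the set of independent nodes with a path to $k$. The support of (1) is the *structural pattern*
$$P(T)=\bigcup D_r\times D_s,$$
the union being over the pairs in (1). This is the pattern reported by AD sparsity detection [11].

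Jacobians are a special case. To obtain $F'$ as a block of (1), take a tape for $y^TF(x)$ and mark only the final products.

A *pattern* is a nonempty symmetric set $P$ of index pairs. Write $P_j=\{i:(i,j)\in P\}$ and define
$$\beta(P)=\max\{t: A\times B\subseteq P,\ |A|=|B|=t\},\qquad \delta(P)=\max_{U\ne\emptyset}\ \min_{j\in U}|P_j\cap U|.$$
The sets $A$ and $B$ may overlap.

**Proposition 2.1.** *We have $\beta\le\delta\le\sqrt{|P|}$. If a matrix $S$ with $p$ columns is such that $HS$ determines every symmetric $H$ supported on $P$, then $p\ge\delta/2$.*

*Proof.* Taking $U=A\cup B$ gives $\beta\le\delta$. Now let $U$ attain $\delta$. Then $|P|\ge\delta|U|\ge\delta^2$. The symmetric matrices supported on $P\cap(U\times U)$ form a space of dimension at least $\delta|U|/2$. Their products with $S$ lie in a space of dimension $p|U|$. ∎

Running times count arithmetic and index operations at unit cost, with the elemental derivatives supplied by a forward sweep.

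An *accumulation program* for $T$ is a straight-line program with operations $+,-,\times$ and integer constants that computes the entries of (1) from the indeterminates. Let $C(T)$ be the least length of such a program. A *chain-rule program* uses only $+$, $\times$ and nonnegative constants, and $C_+(T)$ is the corresponding least length. Examples are `edge_pushing` and all vertex, edge and face elimination sequences.

The *overhead* of a pattern is
$$\rho(P)=\inf\{c:\ \text{there is } b \text{ with } C(T)\le c\,\ell(T)+b \text{ whenever } P(T)\subseteq P\}.$$
Define $\rho_+$ in the same way from $C_+$. As with the number of colors in a compression method, work that depends only on the pattern is not counted.

Always $\rho_+\ge\rho\ge1$. Indeed, one marked node followed by a chain of unmarked unary nodes gives an entry that is a product of $\ell$ indeterminates.

## 3 A sparse dyadic form: `dyad_pushing`

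### 3.1 Development

Formula (1) is a dyadic form in the sense of Jackson and McCormick [17], but its vectors may be dense. The algorithm `edge_pushing` avoids forming them by moving both ends of each nonlinear arc towards the variables. This can be expensive even for $n=1$. If a tape for $(\sum_{k\le K}\sin kx)^2$ computes all the sines first, an arc is created between every two of them.

Fix $t\ge1$. Call node $k$ *light* if $|D_k|\le t$, and *heavy* otherwise. Such thresholds are familiar from sparse matrix multiplication and query evaluation [27, 2, 14]. Here the pattern supplies the threshold: if $t\ge\beta$, no marked pair has two heavy ends. We therefore expand the light end into variables and push only the heavy end.

**Algorithm 1: `dyad_pushing`$(t)$.** Vectors are stored as sorted sparse lists.

1. *Sweeping.* In increasing order, identify the light nodes and compute their gradients. Then compute all adjoints. Start with an empty list $\mathcal L$ of dyads, and with $p_s=0$ for every heavy $s$.
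2. *Creating.* For each $k$ and each pair $\{r,s\}$ marked at $k$, put $w=\bar v_kh_{k,rs}$.
   - If both ends are light, append $(wg_r)g_s^T$ to $\mathcal L$, and also its transpose if $r\ne s$.
   - If $r$ is light and $s$ is heavy, add $wg_r$ to $p_s$.
   - If both ends are heavy, fail.
3. *Pushing.* Visit the heavy nodes $s$ in decreasing order. For each $r\prec s$:
   - If $r$ is heavy, add $c_{sr}p_s$ to $p_r$.
   - If $r$ is light, append $(c_{sr}p_s)g_r^T$ and its transpose to $\mathcal L$.

The algorithm also fails as soon as some $p_s$ has more than $t$ entries. Dyads are kept as pairs of vectors.

**Proposition 3.1.** *Algorithm 1 takes time $O(t\ell)$, and it does not fail if $t\ge\beta(P(T))$. Whenever it does not fail, it produces*
$$f''=\sum_{ab^T\in\mathcal L}ab^T,\qquad |\mathcal L|\le8\ell, \tag{2}$$
*where every $a$ and $b$ has at most $t$ entries.*

*Proof.* A node is light exactly when its predecessors are light and the union of their supports has at most $t$ elements. Hence every step merges or scales lists of length at most $t$. There are $O(\ell)$ steps. Creating and pushing each append at most $4\ell$ dyads.

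After the creating step, (1) says that
$$f''=\sum_{ab^T\in\mathcal L}ab^T+\sum_{s\text{ heavy, unvisited}}(p_sg_s^T+g_sp_s^T).$$
Visiting $s$ substitutes $g_s=\sum_{r\prec s}c_{sr}g_r$ and so preserves this identity. Independent nodes are light, and the second sum is empty at the end.

Finally, at all times
$$\operatorname{supp}(p_s)\times D_s\subseteq P(T). \tag{3}$$
Creating respects (3) by the definition of $P(T)$. Pushing respects it because $D_r\subseteq D_s$ when $r\prec s$. If $t\ge\beta$ and $s$ is heavy, then $|D_s|\ge\beta+1$, so (3) forces $|\operatorname{supp}p_s|\le\beta$. For the same reason no marked pair has two heavy ends. ∎

### 3.2 Example

Let $f(x)=x_0\sum_{i<0}\sin x_i$. Its pattern is an arrow with $\beta=1$. For $t=1$ the sines are light and the partial sums are heavy. The final product places the vector $e_0$ on the last partial sum. This vector travels unchanged down the chain of sums, leaving the dyad $\cos x_i\,e_0e_i^T$ and its transpose at each sine. Together with the dyads created by the sines themselves, this gives
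$$f''=\sum_{i<0}\left[\cos x_i\,(e_0e_i^T+e_ie_0^T)-x_0\sin x_i\,e_ie_i^T\right].$$
The gradients of the partial sums, which have $\Theta(n^2)$ entries in all, are never formed.

### 3.3 Complexity bounds

**Corollary 3.2.** *Given only the tape, $P(T)$ and $f''$ can be computed in time $O(\beta^2\ell)$.*

*Proof.* Try $t=1,2,4,\dots$ until Algorithm 1 succeeds, which happens with $t<2\beta$. Expand (2) into $O(t^2\ell)$ entries, radix sort them by position, and add. There is no cancellation between the polynomials, so the positions that occur are exactly $P(T)$. ∎

The same argument gives a version of the Griewank–Toint decomposition with a bound on its cost.

**Corollary 3.3.** *Suppose the elemental functions are smooth on all of $\mathbb R$ or $\mathbb R^2$. Then $f$ is a sum of at most $\ell$ terms that are computed together by $O(\ell)$ nodes, each depending on at most $3\beta$ variables. If elemental derivatives have unit cost, all nonzero derivatives of $f$ up to any fixed order $\nu\ge1$ can be computed in time $O(\beta^\nu\ell)$.*

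*Proof.* Take $t=\beta$. If $\ell$ is light, the original tape will do. Otherwise, since no marked pair has two heavy ends, each heavy node satisfies
$$v_k=\gamma_k+\sum_{r\prec k,\ r\text{ heavy}}c_{kr}v_r,$$
where $\gamma_k$ is $\phi_k$ with its heavy arguments set to zero. Here $\gamma_k$ depends on at most $2\beta$ variables. The coefficient $c_{kr}$ is constant, unless a pair $\{r,s\}$ with $s$ light is marked at $k$, in which case it is a function of $v_s$.

Solving this triangular system gives $f=\sum_{k\text{ heavy}}\bar v_k\gamma_k$. Successors of heavy nodes are heavy. By reverse induction, the adjoint recurrence for a heavy $k$ involves only the at most $\beta$ variables in $\operatorname{supp}p_k$. This proves the first assertion.

For the second, find a successful $t<2\beta$ by doubling. Propagate Taylor polynomials of degree $\nu$ in $O(\beta)$ variables through the new nodes, at cost $O(\beta^\nu)$ each, and collect the terms by radix sorting. ∎

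## 4 Exploiting symmetry: `row_peeling`

When $\delta<\beta^2$ a different algorithm is faster. Once row $j$ of the Hessian is known, so is column $j$, and derivatives with respect to $x_j$ need no longer be propagated. Removing short rows first is the idea behind the methods of Powell and Toint [24] and the smallest-last ordering [21]. We carry it out on the tape, without knowing the pattern.

Use the gradient graph of [10], which adds a mirror node $\bar s$ for each node $s$. Attach to its nodes the vectors
$$y_k=g_k,\qquad y_{\bar s}=\sum_{k\succ s}c_{ks}\,y_{\bar k}+\sum_{k,r:\ \{r,s\}\text{ marked at }k}\bar v_kh_{k,rs}\,g_r.$$
By (1), $y_{\bar j}$ is row $j$ of $f''$ for $j\le0$. Split long sums into binary ones. The result is an acyclic graph with $O(\ell)$ nodes and in-degree at most two.

**Algorithm 2: `row_peeling`$(d)$.** Maintain a set $U$ of live indices, initially all of them. An *evaluated* node $u$ stores the restriction of $y_u$ to $U$. It is *small* if it stores at most $d$ entries. Apply the following rules for as long as possible.

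- *Evaluating.* If all predecessors of an unevaluated node are small, evaluate it.
- *Peeling.* If $j\in U$ and $\bar j$ is evaluated, output the stored entries of row $j$ and their symmetric counterparts. Then remove $j$ from $U$ and from all stored vectors.

Fail if $U$ is nonempty at the end.

**Proposition 4.1.** *Algorithm 2 takes time $O(d\ell)$, and it does not fail if $d\ge\delta(P(T))$. Whenever it does not fail, it outputs $P(T)$ and $f''$.*

*Proof.* The recurrences act on each coordinate separately, so deleting a coordinate leaves the others correct. Entry $(i,j)$ is output when the first of $i,j$ is removed.

Let $d\ge\delta$, and suppose that no rule applies while $U\neq\emptyset$. Some $j\in U$ has $|P_j\cap U|\le d$. Every ancestor $u$ of $\bar j$ has $\operatorname{supp}y_u\subseteq P_j$, so it is small if it is evaluated. By induction in topological order, all these ancestors and $\bar j$ itself are evaluated. Then the peeling rule applies, a contradiction.

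Each node is evaluated at most once, by merging at most two lists of length at most $d$. Keep the lists doubly linked, and keep for each index pointers to the entries that carry it. Every stored entry is then deleted at most once, in constant time. A node becomes small at most once and then notifies its successors, so applicable rules can be kept in a queue. ∎

Double $d$ until Algorithm 2 succeeds, and interleave this computation with that of Corollary 3.2. We obtain the following.

**Theorem 4.2.** *Given a tape $T$ of length $\ell$ with nonempty structural pattern, a deterministic algorithm computes $P(T)$ and $f''$ in time*
$$O\big(\ell\min\{\beta^2,\delta\}\big),$$
*where $\beta$ and $\delta$ are those of $P(T)$. Its arithmetic operations form a chain-rule program.*

By Proposition 2.1 the time is $O(p\ell)$ whenever some seed matrix with $p$ columns suffices for compression. It is also $O(\ell\sqrt{|P(T)|})$. A bound of the latter form is known for products of a fixed number of sparse matrices [14].

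## 5 Summing dyads with cancellation

Finding (2) costs $O(\beta\ell)$, and only its expansion costs $\beta^2\ell$. On a long tape many dyads have the same supports, so their sum is a matrix product with a long inner dimension. Lotti and Romani [19] showed that such products have nearly linear cost per dyad. We need integer constants and an explicit bound, so we include a proof. It uses a variant of the tensor and the zeroing argument of Coppersmith and Winograd [8].

**Lemma 5.1.** *Let $q\ge2$, $\kappa\ge1$ and $\mu=q^{(2q-1)\kappa}$. A sum of $\mu$ dyads of order $q^\kappa$ can be computed with $O(q\kappa e^{6\kappa}q^\kappa\mu)$ operations $+,-,\times$ and integer constants.*

*Proof.* We identify a bilinear map with a trilinear form, whose outputs are the coefficients of the $z$ variables. Let
$$\tau=\sum_{i=1}^q(x_iy_iz_0+x_iy_0z_i+x_0y_iz_i+x_iy_iz_i).$$
With all sums over $1\le i\le q$,
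$$\tau=\sum_i(x_0+x_i)(y_0+y_i)(z_0+z_i)-\Big(\sum_ix_i\Big)y_0z_0-x_0\Big(\sum_iy_i\Big)z_0-x_0y_0\Big(qz_0+\sum_iz_i\Big).$$
This uses $q+3$ products and three integer matrices with $O(q)$ nonzeros. Applying the Kronecker powers of these matrices one factor at a time computes $\tau^{\otimes M}$ in $O(M(q+3)^M)$ operations.

The variables of $\tau^{\otimes2q}$ are indexed by words $X,Y,Z\in\{0,\dots,q\}^{2q}$. The term $x_Xy_Yz_Z$ occurs exactly when, at every position, at least two of the three letters are nonzero and the nonzero letters agree. Set all variables to zero except those for which

- $X$ has exactly one zero, at an even position;
- $Y$ has exactly one zero, at an odd position;
- $Z$ is nonzero exactly at positions $2s-1$ and $2s$, for some $s$.

In a surviving term, $Z$ must be nonzero wherever $X$ or $Y$ is zero. So the zero of $X$ is at $2s$ and that of $Y$ is at $2s-1$. Then $X$ and $Z$ share a letter $i$ at $2s-1$, while $Y$ and $Z$ share a letter $j$ at $2s$. Elsewhere $X$ and $Y$ spell the same word $u\in\{1,\dots,q\}^{2q-2}$. What remains is
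$$\sum_{s,u,i,j}x_{s,u,i}\;y_{s,u,j}\;z_{s,i,j}.$$
Adding the outputs over $s$ gives a sum of $q^{2q-1}$ arbitrary dyads of order $q$.

Taking the $\kappa$th tensor power, $\tau^{\otimes2q\kappa}$ yields a sum of $\mu$ arbitrary dyads of order $q^\kappa$, after at most $q^{3\kappa}$ further additions. Finally, $(q+3)^{2q\kappa}\le e^{6\kappa}q^{2q\kappa}=e^{6\kappa}q^\kappa\mu$. ∎

**Theorem 5.2.** *Every pattern satisfies $\rho(P)\le\beta\cdot2^{O(\sqrt{\log2\beta})}$, with an absolute implied constant.*

*Proof.* Put $\kappa=\lceil\sqrt{\log_22\beta}\,\rceil$ and $q=\lceil(2\beta)^{1/\kappa}\rceil$. Then $2\le q\le2^{\kappa+1}$ and $\beta\le q^\kappa\le2^{\kappa+1}\beta$. Hence Lemma 5.1 costs $\beta2^{O(\kappa)}$ per dyad.

Let $P(T)\subseteq P$, and obtain (2) with $t=\beta(P)$. Group the dyads by their pair of supports. If $P$ has $n$ indices, the number $G$ of groups is at most $(n+1)^{2\beta}$. Pad each group with zeros to a multiple of $\mu$ dyads, and apply the lemma to each batch. Adding the result of a batch into the Hessian costs $\beta^2\le\beta\mu$. Therefore
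$$C(T)\le\beta\,2^{O(\kappa)}(\ell+G\mu),$$
and $G\mu$ is bounded in terms of $P$ alone. ∎

Choosing instead a large constant $q$ and $\kappa=\lceil\log_q2\beta\rceil$ gives $C(T)=O_\varepsilon(\beta^{1+\varepsilon}\ell+G\beta^{O_\varepsilon(1)})$ for every $\varepsilon>0$.

## 6 Lower bounds

Every pattern contains $A\times B$ and $B\times A$ for some disjoint sets $A,B$ of size $\lfloor\beta/2\rfloor$. We call this its *block*, and denote the two groups of variables by $x$ and $y$.

### 6.1 Chain-rule programs

The dependence on $\beta$ and $\delta$ in Theorem 4.2 cannot be improved without subtraction. The proof adapts the classical argument for monotone matrix multiplication; see [18].

**Proposition 6.1.** *For all integers $t,d\ge1$ there is a pattern on $O(td^2)$ indices with*
$$\beta=t,\qquad\delta=td,\qquad\rho_+\ge\tfrac16\min\{\beta^2,\delta\}.$$
*Moreover, every pattern has $\rho_+=\Omega(\beta)$.*

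*Proof.* Choose a prime $p$ with $d\le p\le2d$, and a set $I\subseteq\mathbb F_p$ of size $d$. Between two copies of $I\times\mathbb F_p$, join $(a_1,a_2)$ to $(b_1,b_2)$ when $a_2+b_2=a_1b_1$. This bipartite graph is $d$-regular, has no 4-cycle, and has $m=dp$ vertices on each side.

Replace each vertex by $t$ indices, and each edge by a filled $t\times t$ submatrix and its transpose. Every row has $td$ entries, so $\delta=td$. A biclique of order greater than $t$ would meet two groups on each side and give a 4-cycle. So $\beta=t$.

Consider
$$f=\sum_{s=1}^{\mu}\ \sum_{\text{edges }ab}\Big(\sum_{i\in a}u_{si}x_i\Big)\Big(\sum_{j\in b}w_{sj}y_j\Big).$$
Computing each linear form once gives a tape with this pattern and $\ell\le\mu m(4t+2d)$. The coefficients $u_{si},w_{sj}$ are elemental derivatives. Set all other indeterminates to $1$. A chain-rule program then computes the $mdt^2$ polynomials $H_{ij}=\sum_su_{si}w_{sj}$.

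Remove zero and unused results. As nothing cancels, each remaining result, multiplied by a suitable monomial, has all its monomials in a single $H_{ij}$. The first result containing $u_{si}w_{sj}$ is a product of a factor containing $u_{si}$ and a factor containing $w_{sj}$. All its monomials lie in $H_{ij}$. Distinct monomials of $H_{ij}$ share no variable, so neither factor has a second term. Thus each of the $\mu mdt^2$ monomials needs its own multiplication. Letting $\mu\to\infty$,
$$\rho_+\ge\frac{dt^2}{4t+2d}\ge\tfrac16\min\{t^2,td\}.$$

For the last assertion, apply the same argument to a graph with a single edge, placed on the block of the given pattern. If $\beta=1$, use $\rho_+\ge1$. ∎

For $t=1$ these patterns have linear-time Hessians, although compression needs $\Omega(\sqrt n)$ products.

### 6.2 Arbitrary accumulation programs

We use two classical results [3; 5, Chapters 7 and 8].

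- *Baur–Strassen.* If a polynomial is computed with $L$ nonscalar multiplications, then all its first partial derivatives can be computed with $3L$.
- *Strassen's degree bound.* Suppose $F_1,\dots,F_m$ are computed with $L$ nonscalar multiplications. If $F_1=\dots=F_m=1$ has finitely many complex solutions, then it has at most $2^L$.

**Proposition 6.2.** *If $\beta(P)\ge2^{d+1}$ for an integer $d\ge1$, then $\rho(P)\ge\frac1{18}\log_2\frac{d}{8e}$.*

*Proof.* Take layers $0,\dots,d$, each a copy of $\{0,1\}^d$. Join a word to the two words in the next layer obtained by deleting its first bit and appending a bit. There are $R=d2^d$ nodes outside layer $0$, and $2R$ arcs. From $i$ in the first layer to $j$ in the last there is exactly one path. We identify it with the word $ij\in\{0,1\}^{2d}$. Its $s$th arc is given by the window of bits $s,\dots,s+d$.

*A large minor.* Let $A$ be the path–arc incidence matrix, and put $\Sigma=4^{-d}A^TA$. Its nonzero eigenvalues are those of
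$$4^{-d}AA^T=2^{-d-1}\sum_{s=1}^d\Pi_s,$$
where $\Pi_s$ is the orthogonal projection onto the functions of window $s$. The parity function of a set of positions is an eigenvector. Its eigenvalue is $2^{-d-1}$ times the number of windows containing the set. Window $s$ contains $2^d$ sets with least element $s$, so at least $R$ eigenvalues are at least $2^{-d-1}$.

The principal minors of $\Sigma$ of order $R$ therefore sum to at least $2^{-(d+1)R}$. There are at most $4^R$ of them, so $\det\Sigma_I\ge2^{-(d+3)R}$ for some set $I$ of $R$ arcs. Choose $R$ paths independently and uniformly, and let $A'$ be their incidence matrix with $I$. By the Cauchy–Binet formula, $\mathbb E(\det A')^2=R!\det\Sigma_I$. So we can fix the paths in such a way that
$$(\det A')^2\ge\Big(\frac{d}{8e}\Big)^R.$$

*The tape.* Take $\mu$ copies of the layered graph, made of unmarked nodes and sharing the variables $x_i$ in layer $0$. For each copy and each chosen path $ij$, multiply the last-layer node $j$ by $y_i$. Add all these products. The pattern lies in the block of $P$, and $\ell\le3R\mu$.

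Set the derivatives of the final additions to $1$. The sum of the Hessian entries $(x_i,y_i)$ is then a sum over all copies and chosen paths. Each term is the weight of the path times the indeterminate $h$ of its product node. Differentiating with respect to these $h$'s gives all $R\mu$ path weights with at most $3C(T)$ nonscalar multiplications.

Set the weights of arcs outside $I$ to $1$. We get $R\mu$ monomials in $R\mu$ variables, whose exponent matrix consists of $\mu$ diagonal blocks $A'$. Every variable occurs, so every solution of "all monomials equal $1$" has nonzero coordinates. By the Smith normal form there are exactly $|\det A'|^\mu$ solutions. The degree bound gives
$$3C(T)\ge\frac{R\mu}2\log_2\frac d{8e}.$$
Now let $\mu\to\infty$. ∎

**Theorem 6.3.** *For a family $\mathcal F$ of patterns, the following are equivalent.*

1. *$\beta$ is bounded on $\mathcal F$.*
2. *There is a constant $c$ such that $C(T)\le c(\ell+|P|)$ whenever $P(T)\subseteq P\in\mathcal F$.*
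3. *$\rho$ is bounded on $\mathcal F$.*

*Proof.* Theorem 4.2 shows that the first statement implies the second. The second gives $\rho\le c$. By Proposition 6.2 the third implies the first. ∎

### 6.3 The exact exponent

*Nonuniform SETH* is the circuit version of the hypothesis of [15]. It states that for every $\varepsilon>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $N$ variables has no Boolean circuits of size $O(2^{(1-\varepsilon)N})$.

For a fixed pattern, a smaller overhead appears to save only a constant factor. However, the saving can be applied repeatedly.

**Lemma 6.4.** *There is an absolute constant $K$ with the following property. Suppose some pattern has a block of order $t\ge2$ and $\rho(P)<t/K$. Then there is an $\eta\in(0,1)$ such that, for every $Q\times Q$ matrix $M(z)$ of integer polynomials, a program of length $s$ for $Y^TM(z)X$ implies one of length $O(Q^{1-\eta}(s+Q))$ for $\operatorname{tr}M(z)$.*

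*Proof.* Fix $c$ and $b$ as in the definition of $\rho$, with $1\le c<t/K$ and $b\ge0$. Padding with zeros, we may assume $Q=t^r$.

Substitute $X=x\otimes X'$ and $Y=y\otimes Y'$, where $x,y$ have length $t$. This takes $2Q$ multiplications. The output is now bilinear in $x,y$. The coefficient of $x_iy_i$ is $Y'^TM_{ii}X'$, where $M_{ii}$ is the $i$th diagonal block of order $Q/t$.

For each intermediate result, keep its components of bidegree $00,10,01,11$ in $(x,y)$. The $00$ components are computed in at most $s+2Q$ operations. Sums and differences act componentwise, and for a product we have
$$(uw)^{10}=u^{00}w^{10}+w^{00}u^{10},\qquad (uw)^{01}=u^{00}w^{01}+w^{00}u^{01},$$
$$(uw)^{11}=u^{00}w^{11}+w^{00}u^{11}+u^{10}w^{01}+w^{10}u^{01}.$$
With the $00$ components as coefficients, these rules form a tape in $x,y$ of length $O(s+Q)$. Every marked pair joins a node depending only on $x$ to a node depending only on $y$. So its pattern lies in the block.

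The first derivatives of the marked products do not occur in (1), because no path of the tape passes through two marked products. All other elemental derivatives are integers or $00$ components. Substitute them into a shortest accumulation program, and add the $t$ entries $(x_i,y_i)$. This computes $Y'^TM'X'$, where $M'=\sum_iM_{ii}$, in at most $K_0c(s+Q)+b$ operations, with $K_0$ absolute.

The matrix $M'$ has order $Q/t$ and the same trace as $M$. Put $K=K_0+2$. After $r$ repetitions we obtain the trace in at most $(Kc)^r(s+Q+b)$ operations. Since $1<Kc<t$, we have $(Kc)^r=Q^{1-\eta}$ for a fixed $\eta\in(0,1)$. ∎

It remains to encode satisfiability in a trace. We enforce consistency by convexity, in the spirit of the average-free sets in [1]. We then halve the exponent of the dimension by a twisted matrix representation, a device used for Clifford algebras in [26].

We need the sparsification lemma [15, 16]. For every $k$ and $\gamma>0$ there is a $\Delta$ such that a $k$-CNF in $N$ variables can be converted, in time $O(2^{\gamma N})$, into a disjunction of $O(2^{\gamma N})$ $k$-CNFs on the same variables, in each of which every variable occurs at most $\Delta$ times. Since $\gamma$ is arbitrary, the same holds with circuit size in place of time.

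**Theorem 6.5.** *Under nonuniform SETH, every pattern satisfies $\rho(P)=\Omega(\beta(P))$, with an absolute implied constant. Together with Theorem 5.2, this gives $\rho(P)=\beta(P)^{1+o(1)}$ as $\beta\to\infty$.*

*Proof.* Since $\rho\ge1$, it suffices to show that the conclusion of Lemma 6.4 contradicts the hypothesis. Let $\eta$ be as in that lemma, fix any $k$, and put $\gamma=\eta/10$. Consider one formula produced by sparsification.

*Encoding.* Add dummy variables and split the variables into $2R$ groups of size $h$, where $R=\lceil N/2h\rceil$. An assignment to a group is an integer in $[0,2^h)$. Group $g$ meets $d_g\le h\Delta$ clauses. Let $m$ be the least power of two exceeding $h\Delta2^h$. For a large enough constant $h$,
$$Q:=m^R=O(2^{(1+\gamma)N/2}).$$

Give each group and each clause a list of *options*. An option has a vector in $\mathbb Z^{2R}$ and an integer score.

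- For group $g$, each value $a$ is an option, with vector $-d_ga\,e_g$ and score $-d_ga^2$.
- For a clause, each satisfying assignment $(a_g)$ of the groups it meets is an option, with vector $\sum_ga_ge_g$ and score $\sum_ga_g^2$.

Call a selection of one option from each list *good* if its vectors sum to $0$ modulo $m$ and its scores sum to $0$. A satisfying assignment gives a good selection.

Conversely, take a good selection. Let $a_g$ be the value chosen by group $g$, and $a_{Cg}$ the value chosen for that group by clause $C$. The sum $\sum_C(a_{Cg}-a_g)$ is divisible by $m$ and smaller than $m$ in absolute value, so it is zero. The total score therefore equals $\sum_g\sum_C(a_{Cg}-a_g)^2$. Hence all choices agree, and the formula is satisfiable.

*The trace.* Let $\mathbb F$ be a field of characteristic $3$, of sufficiently large size polynomial in $N$, containing a primitive $m$th root of unity $\omega$. For $\xi=(\alpha,\alpha')\in\mathbb Z_m^R\times\mathbb Z_m^R$, define a matrix of order $Q$ by
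$$E_\xi e_u=\omega^{\alpha'\cdot u}e_{u+\alpha}\qquad(u\in\mathbb Z_m^R).$$
Then $E_\xi E_{\xi'}$ is a power of $\omega$ times $E_{\xi+\xi'}$. Also $\operatorname{tr}E_\xi=0$ for $\xi\ne0$, while $\operatorname{tr}E_0=Q\neq0$ in $\mathbb F$. Give each option $o$ a variable $\theta_o$, and put
$$M=\prod_{\text{lists}}\ \sum_{o\text{ in the list}}\theta_o\,\lambda^{\operatorname{score}(o)}E_{\operatorname{vector}(o)}.$$
The coefficient of $\lambda^0$ in $\operatorname{tr}M$ has one distinct monomial in $\theta$ for each good selection. It is therefore a nonzero polynomial exactly when the formula is satisfiable. Its degree is $O(N)$, so a random $\theta$ detects this with probability at least $1/2$, by the Schwartz–Zippel lemma. The exponents of $\lambda$ are $O(N)$ in absolute value, so the coefficient can be interpolated from $O(N)$ traces.

*The circuits.* Pad the product with identities to $2R+\Delta N$ factors. Each factor is supported on the positions $(u+\alpha,u)$ for which $\alpha$ has at most $k$ nonzero coordinates. These $Q\operatorname{poly}(N)$ positions do not depend on the formula. Take their entries as the indeterminates $z$. Then $Y^TM(z)X$ has a program of length $Q\operatorname{poly}(N)$, and Lemma 6.4 gives a program of length $Q^{2-\eta}\operatorname{poly}(N)$ for the trace.

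This program has integer constants, so it is valid over $\mathbb F$. Each field operation, and each entry of $z$, takes $\operatorname{poly}(N)$ Boolean gates. Over all sparsified formulas we obtain randomized circuits of size
$$2^{\gamma N+(1+\gamma)(1-\eta/2)N}\operatorname{poly}(N)\le2^{(1-3\eta/10)N}\operatorname{poly}(N).$$
There are only $2^{\operatorname{poly}(N)}$ inputs. Repeating polynomially many times and fixing the random bits gives deterministic circuits of size $O(2^{(1-\eta/4)N})$. Since $\eta$ does not depend on $k$, this contradicts nonuniform SETH. ∎

## 7 Conclusions and future research

Gower and Mello observed that a method working on the computational graph need not pay for the colors of the pattern. In the accumulation model, the quantity that must be paid for is the largest filled square submatrix. The patterns of Proposition 6.1 with $d=t^2$ separate three kinds of method.

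| Method | Worst-case cost per tape operation, as $\ell\to\infty$ |
|---|---|
| Compression with full Hessian-vector sweeps | $\Omega(t^3)$ |
| Best chain-rule program | $\Theta(t^2)$ |
| Best accumulation program | at most $t^{1+o(1)}$; $\Omega(t)$ under nonuniform SETH |

Three questions remain. First, the additive term in Theorem 5.2 may be exponential in $\beta$, and we do not know whether it can always be made polynomial in $n$. Theorem 4.2 has no such term. Second, the chain-rule overhead of an individual pattern is located only between $\Omega(\beta)$ and $O(\min\{\beta^2,\delta\})$. Third, our unconditional lower bound for arbitrary programs grows only as $\log\log\beta$.

The construction of Section 5 is not meant for implementation. Algorithms 1 and 2 need only sparse list operations, and comparing them experimentally with `edge_pushing` and coloring is a natural next step.
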